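\documentclass[10pt,aps,pra,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\nb}{\bar n_{\rm B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Quantum-Limited Change Detection Without Preshared Entanglement\\ at High Power or Low Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A tap on an optical link lowers its transmittance and should be detected quickly. Two-mode squeezed vacuum (TMSV) probes with a preshared idler are known to shorten the detection latency in a lossy thermal-noise channel. We show that at high power or low noise the idler is unnecessary to leading order. We assume known pre- and postchange transmittances, a constraint on the mean photon number, and a vanishing false-alarm rate. At every power and positive noise level, bright and infrequent single-mode pulses read by displaced photon counting achieve the relative entropy per photon that the TMSV reaches at infinite power. Each pulse is a coherent state with an exponentially small tail removed. We then bound all entangled and adaptive transceivers, by showing that the evidence gained from a channel use is at most a constant times the entropy produced in it. The two bounds agree to leading order when the power tends to infinity or the noise tends to zero. This agreement extends to any known change of a strictly lossy passive multimode network at a fixed uniform temperature. Gaussian probes without an idler cannot reach the low-noise limit. At fixed power and noise, the idler keeps an advantage in relative entropy when the loss is high.
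\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An eavesdropper who taps an optical link, or a fault that develops in it, causes a sudden drop in transmittance. The operator wants an early alarm and few false ones. For independent observations, the cumulative sum (CUSUM) test \cite{Page} with mean time $\gamma$ to a false alarm has latency asymptotic to $\ln\gamma/S$. Here $S$ is the relative entropy of the postchange distribution with respect to the prechange one, and no test does better \cite{Lorden,Lai}. For a stream of identically prepared quantum states, the quantum relative entropy (QRE) takes the place of $S$ \cite{Fanizza,John}. For a channel, the probe must be optimized as well.

We consider the setting of Gong and Guha \cite{GongGuha}. A single-mode channel mixes its input on a beam splitter with a thermal state of mean photon number $\nb$. At an unknown time the transmittance falls from $\eta_0$ to $\eta_1$. The transmitter may spend $\bar n$ photons per use on average. We write
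\begin{equation}\label{eq:params}
\delta=\sqrt{\eta_0}-\sqrt{\eta_1},\quad
\Lambda=\frac{\delta^2}{1-\eta_0},\quad
\beta=\ln\Big(1+\frac1{\nb}\Big).
\end{equation}

Two improvements over a laser with homodyne detection are known to work without an idler. Squeezing, possibly spread over many time slots, gains a factor of up to $1/(1-\eta_0)$ \cite{GuhaJohnBasu}; see Ref.~\cite{Exp} for an experiment. Its relative entropy per photon tends to $\Lambda/(\nb+\frac12)$, which stays bounded as $\nb\to0$. A coherent state with a Kennedy receiver \cite{Kennedy} instead yields about $\delta^2\beta$ per photon at low noise, which diverges but lacks the factor $1/(1-\eta_0)$. Gong and Guha showed that a two-mode squeezed vacuum (TMSV) with a preshared idler obtains both gains:
\begin{equation}\label{eq:tmsv}
\lim_{\bar n\to\infty}D_{\rm TMSV}/\bar n=\Lambda\beta .
\end{equation}
They conjectured that it is the best two-mode Gaussian probe. This raises two questions. Is the entanglement needed to reach $\Lambda\beta$? Can some other probe, or an adaptive protocol, exceed it?

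At leading order in high power or low noise, we answer both questions in the negative. Our probe is a \emph{clipped coherent state}: a coherent state truncated in a displaced photon-number basis. Its fidelity with an ordinary coherent state tends to one. It nevertheless performs very differently, because false alarms are rare events and the removed tail is their dominant cause. The construction works for every $\eta_0\in(0,1)$ and $\nb>0$, including entanglement-breaking channels.

The closest exact result is that of De Palma and Borregaard for quantum illumination \cite{DePalmaBorregaard}, which corresponds to $\eta_0=0$. There the coherent state is the best probe without an idler and the TMSV is the best probe with one. For channels with equal transmittance and different noise, adaptive protocols are bounded by comparing the environment states \cite{TakeokaWilde,Amortized}. That argument does not apply directly when the transmittance changes. A general energy-constrained bound uses the Belavkin--Staszewski divergence \cite{Huang}, but it need not be attainable.

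We borrow several ideas. The finite-dimensional chain rule of Fang \emph{et al.} \cite{FFRS} shows that a gain obtained by feeding different inputs to two channels can be realized asymptotically by a single smoothed input, with no added reference system. Clipping is an explicit one-pulse version of that smoothing. Truncated coherent states also appear in quantum scissors \cite{Scissors}. Our upper bound uses the entropy contraction of thermal loss \cite{CarlenMaas,DePalmaHuber} and the window argument of Lai \cite{Lai}. Its main new step is to simulate the postchange channel with the prechange beam splitter and a recycled environment, in the spirit of a classical change of measure.

Section~\ref{sec:limit} defines the problem and states the results, for one mode and for passive networks. Section~\ref{sec:clip} analyzes the clipped transceiver, and Sec.~\ref{sec:upper} proves the upper bound. Section~\ref{sec:compare} compares transceivers and identifies a regime in which the idler still helps.

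\section{Quantum limit on the detection latency}\label{sec:limit}

\subsection{Channels and transceivers}

Logarithms are natural, $H$ denotes entropy, and $g(x)=(1+x)\ln(1+x)-x\ln x$. On $d$ modes with total photon number $\hat N$, the thermal state is $\hat\tau=(1+\nb)^{-d}e^{-\beta\hat N}$. A $d\times d$ matrix $T$ with operator norm $\|T\|\le1$ defines the channel
\begin{equation}
\E_T:\quad \hat a\mapsto T\hat a+(I-TT^\dagger)^{1/2}\hat e ,
\end{equation}
where the modes $\hat e$ are in the state $\hat\tau$. It satisfies $\E_T(\hat\tau)=\hat\tau$, and it turns an input displacement $\hat D(z)$ into the output displacement $\hat D(Tz)$. Any passive circuit with ancillas in $\hat\tau$ implements $\E_T$ if $\hat a$ has coefficient $T$ in its $d$ output modes. Indeed, the added noise is then Gaussian with a covariance fixed by $T$ \cite{Weedbrook}.

The first $n_c\ge0$ uses are of $\E_{T_0}$ and all later uses are of $\E_{T_1}$. Both matrices are known and $n_c$ is not. The tapped link is the case $d=1$, $T_s=\sqrt{\eta_s}$. In general we assume $\|T_0\|,\|T_1\|<1$ and set
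\begin{equation}\label{eq:M}
\begin{gathered}
P=(I-T_0T_0^\dagger)^{1/2},\qquad Q=(I-T_0^\dagger T_0)^{1/2},\\
M=P^{-1}(T_1-T_0),\qquad \Lambda=\|M\|^2 .
\end{gathered}
\end{equation}
For $d=1$ this agrees with Eq.~\eqref{eq:params}.

A general transceiver has an arbitrary quantum memory. After each use it applies a quantum instrument to the memory and the channel output. The instrument either raises the alarm or prepares the next input. This allows preshared entanglement, joint measurements, and noiseless quantum feedback. Let $n_d\ge1$ be the alarm time. Subscripts on $\mathbb P$ and $\mathbb E$ give the value of $n_c$. We require $\mathbb E_\infty[n_d]\ge\gamma$ and measure the latency by \cite{Pollak}
\begin{equation}
\bar t=\sup_{n_c}\ \mathbb E_{n_c}[\,n_d-n_c\mid n_d>n_c\,],
\end{equation}
where $n_c$ ranges over the values with $\mathbb P_\infty(n_d>n_c)>0$.

For such an $n_c$ and $j>n_c$, let $p_j=\mathbb P_{n_c}(n_d\ge j\mid n_d>n_c)$. Let $\bar n_j$ be the mean photon number of input $j$ given $n_d\ge j$. The power constraint is
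\begin{equation}\label{eq:power}
\sum_{j>n_c}p_j\bar n_j\le\bar n\sum_{j>n_c}p_j+N_0 ,
\end{equation}
where $N_0\ge0$ is any constant independent of $n_c$ and $\gamma$. A steady probe with $\bar n$ photons per use satisfies it with $N_0=0$. The constant allows for pulses of a fixed period.

We define $S_{\rm opt}$ as the supremum of $\limsup_{\gamma\to\infty}\ln\gamma/\bar t$ over all families of transceivers that obey Eq.~\eqref{eq:power}. We define $S_{\rm clip}$ as the supremum of $\liminf_{\gamma\to\infty}\ln\gamma/\bar t$ over the clipped transceivers of Sec.~\ref{sec:clip}. These use no idler, quantum memory, feedback, or joint measurement across uses.

\subsection{Main results}

Let $D_{\rm vac}$ be the relative entropy between the geometric distributions with means $(1-\eta_1)\nb$ and $(1-\eta_0)\nb$. It is the evidence obtained from a vacuum input.

\begin{theorem}\label{thm:main}
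For one mode with $0\le\eta_1<\eta_0<1$ and $\bar n,\nb>0$,
\begin{equation}\label{eq:main}
\Lambda\beta\bar n+D_{\rm vac}\le S_{\rm clip}\le S_{\rm opt}\le U(\bar n),
\end{equation}
where
\begin{equation}\label{eq:U}
U(n)=\Lambda\beta n+\Lambda\,\frac{g\big((1-\eta_1)n+\eta_1\nb\big)+g(\nb)}{1-\eta_1}.
\end{equation}
In particular, $S_{\rm clip}/S_{\rm opt}\to1$ as $\bar n\to\infty$ at fixed $\nb$, and as $\nb\to0$ at fixed $\bar n$.
\end{theorem}

The last statement follows from Eq.~\eqref{eq:main}: the second term of $U$ grows only logarithmically in $n$, and it stays bounded as $\nb\to0$ while $\beta$ diverges.

The next result covers simultaneous changes of loss, phase, polarization, and crosstalk. Here $\bar n$ counts the photons in all $d$ modes.

\begin{theorem}\label{thm:network}
Let $T_0\ne T_1$ be $d\times d$ matrices of norm less than one, and let $\bar n,\nb>0$. Then $\Lambda\beta\bar n\le S_{\rm clip}\le S_{\rm opt}$, with
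\begin{equation}
\Lambda=\big\|(I-T_0T_0^\dagger)^{-1/2}(T_1-T_0)\big\|^2 .
\end{equation}
Moreover, $S_{\rm opt}/(\Lambda\beta\bar n)\to1$ as $\bar n\to\infty$ at fixed $\nb$, and as $\nb\to0$ at fixed $\bar n$.
\end{theorem}

In both regimes the least possible latency is therefore $\ln\gamma/(\Lambda\beta\bar n)$ to leading order. The limit $\gamma\to\infty$ is always taken first.

\section{Relative entropy of clipped coherent states}\label{sec:clip}

In this section we prove the lower bounds of both theorems. The channel parameters and $\bar n$ are fixed throughout.

\subsection{Transmitter and receiver}

Choose $u\in\mathbb C^d$ with $|Mu|^2=\Lambda|u|^2$, and set
\begin{equation}\label{eq:y}
\begin{gathered}
w=(T_1-T_0)u,\qquad y=T_0^\dagger P^{-2}w,\\
\ell=\big\lceil |y|^2+|u|^{3/2}\big\rceil .
\end{gathered}
\end{equation}
For the tapped link, $u$ is any amplitude and $y=-\sqrt{\eta_0}\,\delta u/(1-\eta_0)$. Let $\hat\Pi_\ell$ project onto total photon number at most $\ell$, and let $\ket y$ be the coherent state. The clipped coherent state is
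\begin{equation}\label{eq:probe}
\ket\psi=\hat D(u-y)\ket\phi,\qquad
\ket\phi=\frac{\hat\Pi_\ell\ket y}{\|\hat\Pi_\ell\ket y\|}.
\end{equation}
The receiver applies $\hat D(-T_0(u-y))$ and counts the photons in each mode. This is a Kennedy receiver that nulls the amplitude $u-y$ in place of the mean amplitude $u$. We write $\pi_s(\mathbf k)$ for the distribution of the counts $\mathbf k=(k_1,\dots,k_d)$ under $\E_{T_s}$.

The state $\ket\psi$ is very close to $\ket u$. Let $\epsilon$ be the probability that a Poisson variable of mean $|y|^2$ is at least $\ell$. Since $|y|=O(|u|)$, the Chernoff bound gives
\begin{equation}
\epsilon\le\exp\Big[-\frac{|u|^3}{2(|y|^2+|u|^{3/2})}\Big]\le e^{-c|u|}
\end{equation}
for some $c>0$ and all $|u|\ge1$. We have $|\langle u|\psi\rangle|^2\ge1-\epsilon$. Also, $(\hat a_i-y_i)\hat\Pi_\ell\ket y=-y_i(\hat\Pi_\ell-\hat\Pi_{\ell-1})\ket y$, so
\begin{equation}\label{eq:moments}
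\sum_i\big\|(\hat a_i-u_i)\ket\psi\big\|^2\le\frac{|y|^2\epsilon}{1-\epsilon}.
\end{equation}
Hence the moments $\langle\hat a_i\rangle$ and $\langle\hat a_i^\dagger\hat a_j\rangle$ of $\ket\psi$ equal those of $\ket u$ up to errors exponentially small in $|u|$. In particular, its mean photon number is $|u|^2+o(1)$ as $|u|\to\infty$.

\subsection{Attainment of the TMSV limit}

\textit{Before the change.} The two displacements cancel and the detectors see $\E_{T_0}(\ket\phi\bra\phi)$. The cutoff gives the operator inequality
\begin{equation}
\ket\phi\bra\phi\le\hat\Pi_\ell\le(1+\nb)^de^{\beta\ell}\,\hat\tau .
\end{equation}
The channel preserves this order and fixes $\hat\tau$. Therefore
\begin{equation}\label{eq:tail}
\pi_0(\mathbf k)\le e^{-\beta(k_1+\dots+k_d-\ell)} .
\end{equation}
Physically, every count beyond $\ell$ must be supplied by the environment, at the cost of a Boltzmann factor.

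\textit{After the change.} By Eq.~\eqref{eq:moments}, the mean total count is $\bar k=|w+T_0y|^2+O(1)$. Equation~\eqref{eq:y} gives $w+T_0y=P^{-2}w$, and so
\begin{align}
|w+T_0y|^2-|y|^2&=w^\dagger P^{-2}(I-T_0T_0^\dagger)P^{-2}w\nonumber\\
&=|P^{-1}w|^2=\Lambda|u|^2 .\label{eq:identity}
\end{align}
The entropy of $\pi_1$ is at most $d\,g(\bar k)=O(\ln|u|)$. Combining this with Eqs.~\eqref{eq:tail} and \eqref{eq:identity}, we obtain
\begin{align}
S(\pi_1\|\pi_0)&\ge\beta(\bar k-\ell)-d\,g(\bar k)\nonumber\\
&=\Lambda\beta|u|^2-O(|u|^{3/2}).\label{eq:pulse}
\end{align}

\textit{CUSUM test.} Divide time into frames of $L$ uses and take $|u|^2=L\bar n-1$. Send $\ket\psi$ in the first use of each frame. In the other uses, send vacuum and count photons without displacement. For large $L$ a frame carries at most $L\bar n$ photons on average. Since $p_j$ is nonincreasing and at most one, Eq.~\eqref{eq:power} holds with $N_0=L\bar n$.

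The frames are independent. Let $S_L$ be the relative entropy of the counts in one frame, which is finite by Eq.~\eqref{eq:Unet} below. By Lorden's theorem \cite{Lorden}, the CUSUM test on frames with threshold $\ln\gamma$ runs for at least $\gamma$ frames on average under no change. When started on postchange data, it stops after $(1+o(1))\ln\gamma/S_L$ frames on average.

Wherever the change occurs, a complete postchange frame begins within $L$ uses, and the CUSUM statistic is then nonnegative. Thus $\bar t\le L+(1+o(1))L\ln\gamma/S_L$, and $S_{\rm clip}\ge S_L/L$. By Eq.~\eqref{eq:pulse}, the pulse contributes at least $\Lambda\beta\bar n-O(L^{-1/4})$ to $S_L/L$. The vacuum uses contribute a nonnegative amount, equal to $(1-1/L)D_{\rm vac}$ for the tapped link. Letting $L\to\infty$ proves the lower bounds in Theorems~\ref{thm:main} and \ref{thm:network}.

\section{Upper bound for arbitrary transceivers}\label{sec:upper}

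We first state an inequality for one channel use. We then construct the simulation on which it rests, prove it, and deduce the upper bounds.

\subsection{Evidence and entropy production}

For bosonic modes $E$ and any other system $X$, define
\begin{equation}
F(E|X)_\omega=D(\hat\omega_{XE}\,\|\,\hat\omega_X\otimes\hat\tau_E).
\end{equation}
This is the excess free energy of $E$ given $X$, in units of the temperature. We use three properties of $F$. The first is the chain rule \cite[Chap.~5]{OhyaPetz}: for every state $\hat\xi_X$,
\begin{equation}\label{eq:chain}
D(\hat\omega_{XE}\|\hat\xi_X\otimes\hat\tau_E)=D(\hat\omega_X\|\hat\xi_X)+F(E|X)_\omega .
\end{equation}
Second, if $E$ has $d$ modes and total mean photon number $n$, then
\begin{equation}\label{eq:Fbound}
F(E|X)\le\beta n+d\,g(n)+d\ln(1+\nb).
\end{equation}
To see this, write $F(E|X)=I(X{:}E)-H(E)+\beta n+d\ln(1+\nb)$. The mutual information is at most $2H(E)$, and $H(E)\le d\,g(n)$.

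The third property is a known contraction \cite{CarlenMaas,DePalmaHuber}, for which Appendix~\ref{app:contract} gives a short proof.

\begin{lemma}\label{lem:contract}
Let $E$ have finite mean photon number and let $-1\le c\le1$. Applying $\E_{cI}$ to $E$ multiplies $F(E|X)$ by at most $c^2$.
\end{lemma}

In an adaptive protocol the input state depends on which channel has been acting. We therefore need a bound that allows two different inputs.

\begin{theorem}\label{thm:entropy}
Let $T_s=\sqrt{\eta_s}\,I$ on any finite number of modes $A$, with $0\le\eta_1<\eta_0<1$ and $\nb>0$. Let $\hat\rho_{RA}$ and $\hat\sigma_{RA}$ be states, with $\hat\rho_A$ of finite mean photon number. Then
\begin{equation}\label{eq:entropy}
D\big(\E_{T_1}(\hat\rho)\|\E_{T_0}(\hat\sigma)\big)\le D(\hat\rho\|\hat\sigma)+\frac{\Lambda}{1-\eta_1}\,\Sigma ,
\end{equation}
where the channels map $A$ to $B$ and $\Sigma=F(A|R)_\rho-F(B|R)_{\E_{T_1}(\rho)}$ is the entropy produced in the postchange channel.
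\end{theorem}

The constant is optimal. By Eq.~\eqref{eq:identity}, equality holds when $\hat\rho$ and $\hat\sigma$ are $\hat\tau$ displaced by $u$ and by $u-y$.

\subsection{Simulation with a recycled environment}

Consider the following circuit on $d$-mode registers. A balanced interferometer mixes the input $A$ with $K-1$ thermal registers. It produces $X=X_1\cdots X_K$, and $\hat a$ has coefficient $K^{-1/2}I$ in each $\hat x_k$. One more register $E$ starts in $\hat\tau$. At step $k=1,\dots,K$, we couple $X_k$ to $E$ by
\begin{equation}\label{eq:coupling}
\begin{pmatrix}\hat x_k\\ \hat e\end{pmatrix}\mapsto
\begin{pmatrix}T_0&P\\ Q&-T_0^\dagger\end{pmatrix}
\begin{pmatrix}\hat x_k\\ \hat e\end{pmatrix}.
\end{equation}
The matrix is unitary because $T_0Q=PT_0$. If $k<K$, we then pass $E$ through a channel $\E_{C_k}$. At the end we undo the interferometer and keep the output $K^{-1/2}\sum_k\hat x_k$.

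If every $C_k$ is zero, $E$ is reset after each step and the circuit implements $\E_{T_0}$. A partial reset implements $\E_{T_1}$ with the same couplings.

\begin{lemma}\label{lem:sim}
For every $\varepsilon>0$ there are $K$ and matrices $C_k$ of norm less than one, depending only on $T_0$, $T_1$, and $\varepsilon$, with the following properties.

(a) The circuit implements $\E_{T_1}$ exactly.

(b) Just before step $k$, the coefficient of $\hat a$ in $\hat e$ is $\lambda_kM/\sqrt K$, where $0\le\lambda_k\le1+\varepsilon$.

(c) If $T_s=\sqrt{\eta_s}\,I$, then $C_k=c_kI$ with $c_k$ real and
\[
\frac{c_k^2}{1-c_k^2}\le\frac{\Lambda}{1-\eta_1}+\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $T_\lambda=T_0+\lambda(T_1-T_0)$. Choose $\lambda_*\in(1,1+\varepsilon]$ such that $\|T_\lambda\|<1$ on $[0,\lambda_*]$. The unitary matrix in Eq.~\eqref{eq:coupling} sends $(x,\lambda Mx)$ to $(T_\lambda x,W_\lambda x)$, where $W_\lambda=Q-\lambda T_0^\dagger M$. Hence, for $x\in\mathbb C^d$,
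\begin{equation}\label{eq:W}
|W_\lambda x|^2=\lambda^2|Mx|^2+|x|^2-|T_\lambda x|^2 .
\end{equation}
It follows that $W_\lambda$ is invertible on $[0,\lambda_*]$, and that
\begin{equation}
C(\lambda',\lambda)=\lambda'MW_\lambda^{-1}
\end{equation}
has norm less than one when $\lambda'=\lambda$. By compactness, the same holds on $[0,\lambda_*]^2$ whenever $|\lambda'-\lambda|$ is small enough.

For an integer $J\ge2$, take $K=J^2$ and $\lambda_k=\mu\min\{1,(k-1)/J\}$, with $\mu$ fixed by $\sum_k\lambda_k=K$. As $J\to\infty$, we have $\mu\to1$ and $\max_k|\lambda_{k+1}-\lambda_k|\to0$. For large $J$, all $\lambda_k$ therefore lie in $[0,\lambda_*]$, and all $C_k=C(\lambda_{k+1},\lambda_k)$ have norm less than one.

Property (b) holds for $k=1$ since $\lambda_1=0$. If it holds for $k$, the coupling leaves the coefficients $T_{\lambda_k}/\sqrt K$ in $\hat x_k$ and $W_{\lambda_k}/\sqrt K$ in $\hat e$. The channel $\E_{C_k}$ turns the latter into $\lambda_{k+1}M/\sqrt K$, so (b) holds by induction. The coefficient of $\hat a$ in the output is $K^{-1}\sum_kT_{\lambda_k}=T_1$. The whole circuit is passive with thermal ancillas, which gives (a).

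In the scalar case, write $C(\lambda,\lambda)=cI$. Equation~\eqref{eq:W} gives $c^2/(1-c^2)=\lambda^2\Lambda/(1-\|T_\lambda\|^2)$. By concavity, $1-\|T_\lambda\|^2\ge\lambda(1-\eta_1)$ on $[0,1]$, so this ratio is at most $\Lambda/(1-\eta_1)$ there. Uniform continuity gives (c) for large $J$.
\end{proof}

\subsection{Proof of the upper bounds}

Run the circuit of Lemma~\ref{lem:sim} on $\hat\rho_{RA}$. Run it a second time, with all $C_k=0$, on $\hat\sigma_{RA}$. Let $\hat\rho_k$ and $\hat\sigma_k$ be the states of $RX$ after step $k$ in the two runs. Let $f_k$ and $f_k'$ be the values of $F(E|RX)$ in the first run just before and just after the $k$th coupling.

In the second run, the state before that coupling is $\hat\sigma_{k-1}\otimes\hat\tau_E$. The coupling is the same in both runs, so data processing and Eq.~\eqref{eq:chain} give
\begin{equation}
D(\hat\rho_k\|\hat\sigma_k)\le D(\hat\rho_{k-1}\|\hat\sigma_{k-1})+f_k .
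\end{equation}
The initial and final stages are also the same in both runs. Therefore, for any $T_0$ and $T_1$ of norm less than one,
\begin{equation}\label{eq:sumf}
D\big(\E_{T_1}(\hat\rho)\|\E_{T_0}(\hat\sigma)\big)\le D(\hat\rho\|\hat\sigma)+\sum_{k=1}^Kf_k .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Let $G_k=F(X|R)_{\rho_k}$. The numbers $G_k$, $f_k$, and $f_k'$ are finite by Eq.~\eqref{eq:Fbound}. Each coupling is a unitary that fixes $\hat\rho_R\otimes\hat\tau_X\otimes\hat\tau_E$, so Eq.~\eqref{eq:chain} yields the balance
\begin{equation}\label{eq:balance}
G_{k-1}+f_k=G_k+f_k' .
\end{equation}
We have $G_0=F(A|R)_\rho$, and $G_K\ge F(B|R)_{\E_{T_1}(\rho)}$ by data processing. Summing Eq.~\eqref{eq:balance} gives $\sum_kf_k'\le\sum_kf_k+\Sigma$.

Let $c=\max_k|c_k|$. We have $f_1=0$, and $f_{k+1}\le c^2f_k'$ by Lemma~\ref{lem:contract}. Hence $\sum_kf_k\le c^2(\sum_kf_k+\Sigma)$, that is,
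\begin{equation}
\sum_kf_k\le\frac{c^2}{1-c^2}\,\Sigma .
\end{equation}
Insert this in Eq.~\eqref{eq:sumf}, use Lemma~\ref{lem:sim}(c), and let $\varepsilon\to0$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:latency}, converts a bound for one use into a bound on latency.

\begin{lemma}\label{lem:latency}
Let $V:[0,\infty)\to(0,\infty)$ be continuous, concave, and nondecreasing. Suppose that
\begin{equation}\label{eq:oneuse}
D\big(\E_{T_1}(\hat\rho)\|\E_{T_0}(\hat\sigma)\big)\le D(\hat\rho\|\hat\sigma)+V(n)
\end{equation}
for all states $\hat\rho_{RA}$ and $\hat\sigma_{RA}$, where $n<\infty$ is the mean photon number of $\hat\rho_A$. Then $S_{\rm opt}\le V(\bar n)$.
\end{lemma}

\begin{proof}[Upper bound in Theorem~\ref{thm:main}]
Apply the balance \eqref{eq:balance} to the single beam splitter that realizes the postchange channel. Its environment starts with $F=0$, so $\Sigma=F(E|RB)$, where $E$ is the outgoing environment mode. That mode has mean photon number $(1-\eta_1)n+\eta_1\nb$. By Eq.~\eqref{eq:Fbound} and the identity $g(\nb)=\beta\nb+\ln(1+\nb)$,
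\[
\Sigma\le(1-\eta_1)\beta n+g\big((1-\eta_1)n+\eta_1\nb\big)+g(\nb).
\]
Theorem~\ref{thm:entropy} now gives Eq.~\eqref{eq:oneuse} with $V=U$, and Lemma~\ref{lem:latency} applies.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:network}]
Let $\Lambda_\varepsilon=(1+\varepsilon)^2\Lambda$. By Lemma~\ref{lem:sim}(b), the register $E$ holds at most $\Lambda_\varepsilon n/K+d\nb$ photons on average before each step. Equations~\eqref{eq:Fbound} and \eqref{eq:sumf} then give Eq.~\eqref{eq:oneuse} with
\begin{equation}\label{eq:Unet}
V(n)=\Lambda_\varepsilon\beta n+Kd\big[g(\Lambda_\varepsilon n+d\nb)+g(\nb)\big].
\end{equation}
The number $K$ depends on neither $\bar n$ nor $\nb$. Thus $V(\bar n)/(\Lambda\beta\bar n)\to(1+\varepsilon)^2$ in both limits of the theorem. Apply Lemma~\ref{lem:latency} and let $\varepsilon\to0$.
\end{proof}

\section{Comparison of transceivers}\label{sec:compare}

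\subsection{Numerical comparison}

Table~\ref{tab:rates} evaluates Theorem~\ref{thm:main} at the low-noise end of the examples in Ref.~\cite{GongGuha}. At $\bar n=5$, the clipped transceiver exceeds the QRE of a steady TMSV by a factor of $1.85$ and is within $11\%$ of the bound on all transceivers. At $\bar n=400$, it is within $0.6\%$ of that bound.

\begin{table}[h]
\caption{Nats per channel use for $\eta_0=0.9$, $\eta_1=0.8$, and $\nb=10^{-5}$. The third row is the limit of long frames.}\label{tab:rates}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & $\bar n=5$ & $\bar n=400$\\ \hline
QRE of the coherent state & 0.203 & 16.3\\
QRE of the steady TMSV, Eq.~\eqref{eq:DTMSV} & 0.914 & 133.4\\
Lower bound on $S_{\rm clip}$ & 1.69 & 135.6\\
Upper bound on $S_{\rm opt}$ & 1.90 & 136.4
\end{tabular}
\end{ruledtabular}
\end{table}

Combining Theorem~\ref{thm:main} with the low-noise limit of $D_{\rm TMSV}$ \cite[Eqs.~(1) and (3)]{GongGuha} gives
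\begin{equation}
\lim_{\nb\to0}\frac{S_{\rm clip}}{D_{\rm TMSV}}=1+\frac{\eta_0}{(1-\eta_0)(1+\bar n)} .
\end{equation}
By Eq.~\eqref{eq:tmsv}, a TMSV source recovers this factor if it too is sent in bright pulses. Theorem~\ref{thm:main} shows that it then gains nothing further at leading order.

\subsection{Gaussian probes without an idler}

The non-Gaussian character of the clipped state is essential. The following bound, proved in Appendix~\ref{app:gauss}, includes the squeezed and entanglement-augmented probes of Ref.~\cite{GuhaJohnBasu} with any receiver.

\begin{proposition}\label{prop:gauss}
Fix $0\le\eta_1<\eta_0<1$. There is a constant $c$ such that the following holds for all $m$ and all $0<\nb\le1$. Send any mixture of $m$-mode Gaussian states, with mean photon number $m\bar n$ and no idler, through $m$ uses. Then the output QRE per use is at most $\delta^2\beta\bar n+c(1+\bar n)$.
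\end{proposition}

As $\nb\to0$, such probes therefore do no better than a coherent state at leading order. They miss the optimum by the full factor $1/(1-\eta_0)$.

\subsection{High loss}

The restriction to high power or low noise cannot simply be dropped. Appendix~\ref{app:loss} derives the following from Theorem~\ref{thm:entropy}.

\begin{proposition}\label{prop:loss}
Fix $\bar n,\nb>0$ and $\eta_1/\eta_0\in[0,1)$, and let $\eta_0\to0$. The supremum of the QRE per use, over all block lengths and all probes with $\bar n$ photons per use and no idler, is $(1+o(1))\Lambda\beta\bar n$. In contrast,
\[
\frac{D_{\rm TMSV}}{\Lambda\beta\bar n}\to\frac{\bar n+1}{\bar n+\nb+1}\Big[1+\frac{\ln(1+1/\bar n)}{\beta}\Big]>1 .
\]
\end{proposition}

This is the familiar advantage of quantum illumination \cite{DePalmaBorregaard}. It is unbounded as $\bar n\to0$ and disappears in both limits of Theorem~\ref{thm:main}.

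\section{Conclusion}\label{sec:conclusion}

We have determined the least latency for detecting a known change of a lossy thermal channel or passive network, to leading order at high power or low noise. It is $\ln\gamma/(\Lambda\beta\bar n)$, even when entanglement and quantum feedback are allowed. Clipped coherent states and displaced photon counting attain it with neither resource. In these regimes, control over the tail of the probe state replaces the preshared idler.

This result assumes ideal preparation, displacement, and counting, and it places no limit on peak power. The demands on the source are severe, because the whole gain comes from the absence of an exponentially small tail. The cutoff is also tuned to the postchange channel, whereas the TMSV probe is not. We do not know whether one probe without an idler can be optimal for all tap strengths at once.

\appendix

\section{Contraction under thermal loss}\label{app:contract}

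We prove Lemma~\ref{lem:contract}. Mix $E$ with $K-1$ thermal registers in a balanced interferometer, obtaining $Y_1,\dots,Y_K$. The joint state with $X$ is invariant under permutations of the $Y_j$. This is because a permutation fixes their uniform combination and acts passively on the remaining modes, which are thermal.

Let $F_j=F(Y_1\cdots Y_j|X)$, so that $F_0=0$ and $F_K=F(E|X)$. By Eq.~\eqref{eq:chain},
\begin{equation}
F_j-F_{j-1}=F(Y_j|XY_1\cdots Y_{j-1}).
\end{equation}
These increments are nondecreasing in $j$: discard $Y_1$, use data processing, and relabel. Hence $F_j\le(j/K)F_K$.

The uniform combination of $Y_1,\dots,Y_j$ is the output of a thermal channel of transmittance $j/K$. If $j/K\ge c^2$, a further thermal channel turns it into the output of $\E_{cI}$. These operations map thermal states to thermal states, so they cannot increase $F$. Letting $j/K$ approach $c^2$ from above proves the lemma.

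\section{From one channel use to latency}\label{app:latency}

We prove Lemma~\ref{lem:latency}. Take $\gamma$ large, let $m=\lceil(\ln\gamma)^2\rceil<\gamma$, and assume $\bar t<\infty$. There is an $n_c\in\{0,m,2m,\dots\}$ with $\mathbb P_\infty(n_d>n_c)>0$ and
\begin{equation}\label{eq:window}
\mathbb P_\infty(n_d\le n_c+m\mid n_d>n_c)\le m/\gamma .
\end{equation}
Otherwise $\mathbb P_\infty(n_d>im)<(1-m/\gamma)^i$ for all $i\ge1$. This would give $\mathbb E_\infty[n_d]\le m\sum_{i\ge0}\mathbb P_\infty(n_d>im)<\gamma$.

Condition on $n_d>n_c$. The state of the transceiver is then the same whether the change occurs at $n_c$ or never. Follow both evolutions for $m$ more uses, and replace the state by a fixed orthogonal flag once the alarm is raised. Before use $j$, the two states have the forms
\[
p_j\hat\rho_j\oplus(1-p_j)\quad\text{and}\quad q_j\hat\sigma_j\oplus(1-q_j).
\]
Their QRE is $p_jD(\hat\rho_j\|\hat\sigma_j)$ plus the binary relative entropy of $p_j$ and $q_j$. By Eq.~\eqref{eq:oneuse}, use $j$ raises it by at most $p_jV(\bar n_j)$. The instruments between uses cannot raise it.

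Let $t=\sum_{j>n_c}p_j$. This is the conditional mean delay, so $1\le t\le\bar t$. By concavity and Eq.~\eqref{eq:power}, the final QRE is at most
\begin{equation}
\sum_{j>n_c}p_jV(\bar n_j)\le tV\Big(\bar n+\frac{N_0}t\Big)\le\bar t\,V\Big(\bar n+\frac{N_0}{\bar t}\Big).
\end{equation}
The last step holds because $tV(\bar n+N_0/t)$ is nondecreasing in $t$ for concave positive $V$.

Now measure whether the alarm has been raised. After the change, this has probability $p\ge1-\bar t/m$ by Markov's inequality. Without a change, it has probability $q\le m/\gamma$ by Eq.~\eqref{eq:window}. The binary relative entropy is at least $p\ln(1/q)-\ln2$, so data processing gives
\begin{equation}
\Big(1-\frac{\bar t}m\Big)\ln\frac\gamma m-\ln2\le\bar t\,V\Big(\bar n+\frac{N_0}{\bar t}\Big).
\end{equation}
Consider any sequence $\gamma\to\infty$ along which $\ln\gamma/\bar t$ stays bounded away from zero. Then $\bar t/m\to0$, and the left side is $(1-o(1))\ln\gamma$. This forces $\bar t\to\infty$, and hence $\limsup\ln\gamma/\bar t\le V(\bar n)$.

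\section{QRE of probes without an idler}

\subsection{Gaussian input states}\label{app:gauss}

We prove Proposition~\ref{prop:gauss}. The QRE is jointly convex and the claimed bound is affine in the photon number, so it suffices to treat pure Gaussian states. Such a state is a passive unitary applied to a product of displaced squeezed states \cite{Weedbrook}. Passive unitaries commute with $m$ uses of either channel and conserve photon number. We may therefore take $m=1$.

Let the probe have amplitude $\alpha$ and squeezing $r\ge0$. Put $x=\sinh^2r$, so that $\bar n=x+|\alpha|^2$. The output quadrature variances are
\[
v_s^\pm=\tfrac12\eta_se^{\pm2r}+(1-\eta_s)(\nb+\tfrac12).
\]
The prechange symplectic eigenvalue $\nu=(v_0^+v_0^-)^{1/2}$ satisfies
\begin{equation}\label{eq:nu}
\nu^2=\big[\tfrac12+(1-\eta_0)\nb\big]^2+\eta_0(1-\eta_0)(2\nb+1)x .
\end{equation}
Let $b=\ln[(\nu+\frac12)/(\nu-\frac12)]$. In centered quadratures $\hat q_\pm$, the negative logarithm of the prechange state is
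\[
\ln(\nu+\tfrac12)+\frac b2\Big[\nu\Big(\frac{\hat q_+^2}{v_0^+}+\frac{\hat q_-^2}{v_0^-}\Big)-1\Big].
\]
The two output means differ by a vector of squared length $2\delta^2|\alpha|^2$. Dropping the entropy of the postchange state, we get
\begin{align}
D\le{}&\ln(\nu+\tfrac12)+\frac b2\Big[\nu\Big(\frac{v_1^+}{v_0^+}+\frac{v_1^-}{v_0^-}\Big)-1\Big]\nonumber\\
&+\frac{b\nu}{v_0^-}\,\delta^2|\alpha|^2 .\label{eq:Dgauss}
\end{align}
All implied constants below depend only on $\eta_0$ and $\eta_1$.

If $x\ge1$, Eq.~\eqref{eq:nu} keeps $\nu$ away from $\frac12$, so $b\nu=O(1)$. The ratios $v_1^\pm/v_0^\pm$ and $1/v_0^-$ are bounded, and the first term is $O(x)$. Thus $D=O(1+\bar n)$.

If $x\le1$, Eq.~\eqref{eq:nu} gives $b\le-\ln(\nb+x)+O(1)$. The square bracket in Eq.~\eqref{eq:Dgauss} is $O(\sqrt{\nb+x})$, so the first two terms are $O(1)$. Finally, $\nu/v_0^-\le e^{2r}=1+O(\sqrt x)$, while $b\le\beta+O(1)$ and $b\sqrt x=O(1)$. The last term is therefore at most $(\beta+O(1))\delta^2|\alpha|^2$, which proves the proposition.

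\subsection{Arbitrary input states at high loss}\label{app:loss}

We prove Proposition~\ref{prop:loss}. The lower bound $\Lambda\beta\bar n$ follows from Sec.~\ref{sec:clip}. For the upper bound, let $\zeta=\sqrt{\eta_0}$. Factor each channel into a common stage of transmittance $\zeta$ followed by a stage of transmittance $\eta_s/\zeta$. Let $\hat\omega$ be the $m$-mode state after the first stage. Apply Theorem~\ref{thm:entropy} to the second stage, with $\hat\rho=\hat\sigma=\hat\omega$ and trivial $R$. Since $\Sigma\le D(\hat\omega\|\hat\tau)$, the output QRE obeys
\begin{equation}\label{eq:twostage}
D\le\frac{\delta^2/\zeta}{(1-\eta_0/\zeta)(1-\eta_1/\zeta)}\,D(\hat\omega\|\hat\tau).
\end{equation}
The vacuum minimizes the output entropy of any number of uses of a thermal-loss channel \cite{GHG}. Hence $H(\hat\omega)\ge m\,g((1-\zeta)\nb)$, and
\begin{align}
\tfrac1mD(\hat\omega\|\hat\tau)&\le\zeta\beta(\bar n-\nb)+g(\nb)-g\big((1-\zeta)\nb\big)\nonumber\\
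&=\zeta\beta\bar n+O(\zeta^2),
\end{align}
where we used $g'(\nb)=\beta$. Equation~\eqref{eq:twostage} now gives $D/m\le(1+o(1))\Lambda\beta\bar n$, uniformly in $m$ and in the probe.

For a TMSV input, the output is a two-mode squeezed thermal state \cite[App.~A]{GongGuha}. Denote its squeezing parameter by $r_s$ and its two thermal photon numbers by $n_s$ and $n_s'$. Undoing the prechange squeezer adds $(1+n_1+n_1')\sinh^2(r_0-r_1)$ photons to each postchange thermal mode. Thus
\begin{align}
D_{\rm TMSV}={}&(1+n_1+n_1')\sinh^2(r_0-r_1)\nonumber\\
&\times\Big[\ln\Big(1+\frac1{n_0}\Big)+\ln\Big(1+\frac1{n_0'}\Big)\Big]\nonumber\\
&+D_{\rm th}(n_1\|n_0)+D_{\rm th}(n_1'\|n_0'),\label{eq:DTMSV}
\end{align}
where $D_{\rm th}$ is the QRE between thermal states with the given means. The squeezing parameters satisfy
\[
\tanh2r_s=\frac{2\sqrt{\eta_s\bar n(\bar n+1)}}{1+(1+\eta_s)\bar n+(1-\eta_s)\nb}.
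\]
As $\eta_0\to0$, we have $n_s=\nb+O(\eta_0)$ and $n_s'=\bar n+O(\eta_0)$. The last two terms of Eq.~\eqref{eq:DTMSV} are then $O(\eta_0^2)=o(\delta^2)$, and
\[
\frac{D_{\rm TMSV}}{\delta^2}\to\frac{\bar n(\bar n+1)}{\bar n+\nb+1}\Big[\beta+\ln\Big(1+\frac1{\bar n}\Big)\Big].
\]
This gives the stated ratio. It exceeds one because $(\bar n+1)\ln(1+1/\bar n)>1>\nb\beta$.

\end{document}
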